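\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\AR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Data-Dependent Stability of\\ Single-Pass Convex Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability bounds for adversarial training charge a price for the non-smoothness
of the adversarial loss, and this price grows polynomially with the number of
steps. In the data-dependent bound of Wang, Liu and Gao for one pass of SGD on
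convex losses it is $L\eta\alpha T$, where $L$ is the Lipschitz constant,
$\eta$ is proportional to the adversarial budget, $\alpha$ is the step size and
$T$ is the number of steps. We show that it can be replaced by
$\eta\sqrt{\alpha r}$, where $r$ is the excess adversarial population risk at
initialization, plus a term of order $\alpha\ln T$. We prove a matching lower
bound for adversarial losses generated by smooth convex losses and exact
$L_p$ attacks. The two bounds determine the worst-case robust generalization
gap in all parameters, up to absolute constants and one logarithm in the
variance term. For $T=n$ and $\alpha=n^{-1/2}$, where earlier stability bounds
do not tend to zero, the rate is $\Theta(n^{-1/4})$. Our upper bound extends to
arbitrary step sizes, and a randomly chosen iterate attains the rate
$O(n^{-1/2})$ of smooth training.
\end{abstract}

\section{Introduction}

Adversarial training \citep{madry} fits a model to worst-case perturbations of
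its training data. The resulting model is often much more robust on those data
than on new data \citep{rice}, so it is important to know which features of
the problem control the difference.

Algorithmic stability \citep{bousquet,shalev} is a standard tool for this
question. For smooth losses, \citet{hardt} bounded the uniform stability of
stochastic gradient descent (SGD), and \citet{kuz} obtained bounds that depend
on the data distribution. Adversarial losses are not smooth. In the convex
case this adds a term $L^2\alpha\sqrt T$ to the bounds of \citet{bassily} and
\citet{xing}, and a term $L\eta\alpha T$ to the bound of \citet{xiao22}.
\citet{wang} gave a data-dependent bound for a single pass, in terms of the
gradient variance $\sigma^2$ and the initial excess risk $r$. However, their
bound retains the term $L\eta\alpha T$. This term ignores the distribution,
and it is large whenever $\alpha T$ is large enough for optimization to
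succeed.

In this paper we show that the cost of the adversarial budget is itself
data-dependent, and we determine its size. After $T\le n$ steps on $n$
samples, the expected population risk exceeds the empirical risk by at most
\[
 O\Big(\frac Tn\Big[\eta\sqrt{\alpha r}+\alpha(\sigma^2+\eta^2)\ln(2+T)\Big]\Big).
\]
The bracket has no polynomial dependence on $T$. Replacing one sample can move
the output by order $\eta\alpha\sqrt T$, so this bound cannot be obtained by
multiplying a parameter distance by $L$. We prove that $L$ can be replaced by
the speed at which the run is descending when it stops, and that this speed is
at most about $\sqrt{r/(\alpha T)}$. We also construct adversarial training
problems on which the term $\eta\sqrt{\alpha r}$ is attained.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim}
fixes the notation. Section~\ref{sec:results} states the upper bound, the lower
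bound and a consequence for poisoned data. Complete proofs are in
Appendix~\ref{app}.

\section{Related Works}\label{sec:related}

\textbf{Robust Generalization.}
Our starting point is the convex theorem of \citet{wang}, which uses the
approximate smoothness condition of \citet{xiao22}. Other work improves
stability by changing the algorithm, through noise injection \citep{xing} or
Moreau envelopes \citep{xiao24}, or gives bounds in terms of the expansiveness
of the attack \citep{tian}. We keep the algorithm and the exact attack
unchanged.

\medskip\noindent
\textbf{Algorithmic Stability.}
For non-smooth convex losses, the term $\alpha\sqrt T$ in uniform stability is
unavoidable \citep{bassily,xiao22}. \citet{koren} showed that one-pass SGD can
\emph{underfit}: its training loss can exceed its test loss by a constant. The
sign of the gap therefore matters. Like the theorem of \citet{wang}, our
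results concern the overfitting direction. The closest result in this
direction is also due to \citet{koren}. On a domain of bounded diameter, with
$\alpha=n^{-1/2}$, they deduce a signed gap of $O(n^{-1/2})$ from the classical
excess risk bound for averaged SGD. Their argument needs the diameter. In the
setting of \citet{wang} there is no projection, and minimizers may be
arbitrarily far away. Our lower bound shows that the rate $n^{-1/2}$ then fails
for the last iterate. A second pass behaves differently and can cause
constant excess risk \citep{vansover}.

\medskip\noindent
\textbf{Proof Techniques.}
Tracking squared distances between coupled runs is due to \citet{bassily} and
\citet{lei}. Bounding gradient norms by the decrease of the risk follows
\citet{kuz} and \citet{wang}. We compare a run with its own earlier iterates as
in \citet{shamir}, and we linearize an empirical risk at a point independent
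of its samples as in \citet{carmon}. Lemma~\ref{lem:curve} is a stochastic,
non-smooth relative of the convexity of the optimization curve of gradient
descent \citep{barzilai}. Our lower bound records the samples in the iterate
and moves a fresh coordinate at each step, an idea from
\citet{bassily}, \citet{amir} and \citet{koren}. The harmonic weights behind
its logarithm come from \citet{harvey}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Robust Generalization Gap}
Let $\Dd$ be a distribution on $[0,1]^d\times[m]$ and let
$S=(z_1,\dots,z_n)\sim\Dd^n$. The parameter $\theta$ ranges over a Euclidean
space. For a loss $l\ge0$ and a budget $\epsilon$, the adversarial loss is
\[
 h(\theta,z)=\max_{\|z'-z\|_p\le\epsilon}l(\theta,z'),
\]
where $z'$ lies in the data space and has the same label as $z$. We write
$\AR_\Dd(\theta)=\E_z h(\theta,z)$, which we assume finite,
$\AR_S(\theta)=\frac1n\sum_i h(\theta,z_i)$ and $\AR^*=\inf\AR_\Dd$.

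The algorithm $\A$ puts $S$ in a uniformly random order and makes $T\le n$
steps from a fixed point $\theta_1$. Numbering the samples in that order,
\[
 \theta_{t+1}=\theta_t-\alpha_t\nabla h(\theta_t,z_t),\qquad \A(S)=\theta_{T+1}.
\]
The robust generalization gap after $T$ steps is
\[
 \varepsilon_T=\E\big[\AR_\Dd(\theta_{T+1})-\AR_S(\theta_{T+1})\big].
\]

\subsection{On-Average Stability}
Let $S^{i,z}$ be $S$ with its $i$-th sample replaced by an independent
$z\sim\Dd$.

\begin{definition}[\citealp{kuz,wang}]
$\A$ is $\varepsilon$-on-average stable if
$\E[h(\A(S),z)-h(\A(S^{i,z}),z)]\le\varepsilon$ for every $i\in[n]$.
\end{definition}

Exchanging $z$ and the $i$-th sample turns this expectation into the
difference between the population risk of $\A(S)$ and its loss on that sample.
The order is random, so the value does not depend on $i$ and equals
$\varepsilon_T$. Hence $\A$ is $\varepsilon$-on-average stable exactly when
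$\varepsilon_T\le\varepsilon$.

\section{Theoretical Results}\label{sec:results}

Throughout, $C$ denotes an absolute constant that may change from line to
line, and $[x]_+=\max\{x,0\}$.

\subsection{Lipschitz Conditions}

\begin{assumption}\label{ass:h}
Each $h(\cdot,z)$ is non-negative, convex and $L$-Lipschitz. The algorithm uses
a measurable choice $\nabla h$ of subgradients that is $\eta$-approximately
$\beta$-Lipschitz:
\[
 \|\nabla h(\theta,z)-\nabla h(\theta',z)\|\le\beta\|\theta-\theta'\|+\eta .
\]
\end{assumption}

\begin{assumption}\label{ass:l}
Each $l(\cdot,z)$ is non-negative, convex, $L$-Lipschitz and $\beta$-smooth.
Moreover $\|\nabla_\theta l(\theta,z)-\nabla_\theta l(\theta,z')\|\le
L_z\|z-z'\|_p$ whenever $z$ and $z'$ have the same label.
\end{assumption}

An exact attack returns a maximizer $z^*$ in the definition of $h$, and the
algorithm uses $\nabla h(\theta,z)=\nabla_\theta l(\theta,z^*)$. Two points of
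the perturbation ball are within $2\epsilon$ of each other, so
Assumption~\ref{ass:l} implies Assumption~\ref{ass:h} with $\eta=2\epsilon L_z$
\citep{xiao22,wang}. Our upper bounds need only Assumption~\ref{ass:h}. Our
lower bound satisfies Assumption~\ref{ass:l}.

\subsection{Preliminaries for Analysis}
The distribution enters through the initial excess risk
$r=\AR_\Dd(\theta_1)-\AR^*$ and through a variance bound
\begin{equation}\label{eq:var}
 \E\|\nabla h(\theta_t,z)-\nabla\AR_\Dd(\theta_t)\|^2\le\sigma^2
 \qquad(1\le t\le T+1),
\end{equation}
where $z$ is a fresh sample and $\nabla\AR_\Dd=\E_z\nabla h(\cdot,z)$. This is
the condition of \citet{wang}, except that we also impose it at the output
$\theta_{T+1}$. It always holds with $\sigma=L$. We take $\sigma,\eta>0$; the
boundary cases follow by taking limits. Put
\[
 G^2=\sigma^2+\eta^2,\qquad \omega=\eta\Big(\sum_{t=1}^T\alpha_t^2\Big)^{1/2}.
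\]
For $s\in[T]$, the part of the run from step $s$ onward is described by
\[
 \lambda_s=\sum_{t=s}^T\alpha_t,\qquad
 \bar\alpha_s=\max_{s\le t\le T}\alpha_t,\qquad
 r_s=\big[\E\AR_\Dd(\theta_s)-\E\AR_\Dd(\theta_{T+1})\big]_+ .
\]
In particular $r_1\le r$.

\subsection{Convex Adversarial Losses}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:h} and \eqref{eq:var} hold and that
$0<\alpha_t\le1/\beta$. For every $s\in[T]$,
\[
 \varepsilon_T\le\frac Cn\Big[\sigma^2\lambda_1+\sigma\omega\sqrt T
 +T\,\Psi_s(\omega)\Big],
\]
where
\[
 \Psi_s(x)=\min\Big\{x\sqrt{\frac{r_s}{\lambda_s}}+\frac{x^2}{\lambda_s}
 +\bar\alpha_sG^2\ln\Big(2+\frac{x^2}{\bar\alpha_s^2G^2}\Big),\ \ Lx,\ \
 \eta x+\beta x^2\Big\}.
\]
\end{theorem}

The first entry of $\Psi_s$ is the main contribution. The other two follow
from short arguments and are included to cover every range of the parameters.

\medskip\noindent\textbf{Proof sketch.}
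We resample a whole block of examples, as large as possible subject to the two
outputs staying within about $\omega$ of each other. The loss of the second
run on its new examples is bounded below by its linearizations at the late
iterates of the first run. We average these over a final window of total step
size $\lambda$. Up to noise terms, the gap on the block is then at most
$\omega^2/\lambda$ plus the decrease of the population risk over the window.
Next we show that the expected learning curve is approximately convex, so this
decrease is at most about $\lambda r_s/\lambda_s$. Optimizing $\lambda$ gives
$\omega\sqrt{r_s/\lambda_s}$.

\medskip
For a constant step size $\alpha$, define
\begin{equation}\label{eq:Gamma}
 \Gamma=\min\Big\{\eta\sqrt{\alpha r},\ \ L\eta\alpha\sqrt T,\ \
 \eta^2\alpha\sqrt T\,(1+\alpha\beta\sqrt T)\Big\}.
\end{equation}

\begin{corollary}\label{cor:steps}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold.
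\begin{enumerate}
\item If $\alpha_t=\alpha$, then
\begin{equation}\label{eq:upper}
 \varepsilon_T\le C\,\frac Tn\Big[\Gamma+\alpha G^2
 \ln\Big(2+\frac{T\eta^2}{G^2}\Big)\Big].
\end{equation}
\item If $\alpha_t=\alpha$, then for every fixed parameter $u$,
\[
 \varepsilon_T\le C\,\frac Tn\Big[\eta\sqrt{\alpha(\AR_\Dd(u)-\AR^*)}
 +\frac{\eta\|u-\theta_1\|}{\sqrt T}+\alpha G^2\ln(2+T)\Big].
\]
\item If $\alpha_t=c/\sqrt t$ and $T=n\ge2$, then
\[
 \varepsilon_n\le C\Big[\frac{\eta\sqrt{c(r+cG^2)\ln n}}{n^{1/4}}
 +\frac{cG^2\ln n}{\sqrt n}\Big].
\]
\end{enumerate}
\end{corollary}

\noindent\textbf{Comparison.}
The table lists the bounds for a constant step size, without absolute
constants. In the last column $T=n$, $\alpha=n^{-1/2}$, and the other
parameters are fixed.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llc}
\hline
 & Bound & Order\\ \hline
\citet{xing} & $L^2\alpha\sqrt T+L^2\alpha T/n$ & $1$\\
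\citet{xiao22} & $L\eta\alpha T+L^2\alpha T/n$ & $\sqrt n$\\
\citet{wang} & $L\eta\alpha T+\frac Ln\big[(\sigma+\sqrt{\eta L})\alpha T
 +\sqrt{\alpha rT}\big]$ & $\sqrt n$\\
Corollary~\ref{cor:steps} & $\frac Tn\big[\eta\sqrt{\alpha r}
 +\alpha G^2\ln(2+T\eta^2/G^2)\big]$ & $n^{-1/4}$\\ \hline
\end{tabular}
\end{center}
Up to an absolute constant, Theorem~\ref{thm:main} is never worse than the
convex theorem of \citet{wang}, whatever the step sizes. Indeed, we may assume
$\sigma\le L$, and $\Psi_s(\omega)\le L\omega\le L\eta\lambda_1$. So our bound
is at most $C(\sigma L/n+L\eta)\lambda_1$, which is of the order of the first
of their two terms. As $\eta\to0$ our bound becomes $C\sigma^2\lambda_1/n$. At
the other extreme, every non-negative convex $L$-Lipschitz loss satisfies
Assumption~\ref{ass:h} with $\eta=2L$ and any $\beta>0$. Thus one-pass SGD on
any such loss has $\varepsilon_n\le C[L\sqrt{\alpha r}+\alpha L^2\ln(2+n)]$.

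\medskip\noindent\textbf{Random Stopping.}
Both $\Gamma$ and the logarithm disappear if the output is drawn uniformly
from $\theta_1,\dots,\theta_T$.

\begin{theorem}\label{thm:random}
Under the hypotheses of Theorem~\ref{thm:main} with $\alpha_t=\alpha$,
\[
 \frac1T\sum_{t=0}^{T-1}\varepsilon_t\le5\alpha(\sigma^2+\eta^2)\frac Tn .
\]
\end{theorem}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let
$2\le T\le n$, $0<\alpha\le1/\beta$, $0<\sigma\le L$, $0<\eta\le2L$, $r>0$,
$0<\epsilon\le1$ and $1\le p\le\infty$. Then there are $d$, $m$, a loss
satisfying Assumption~\ref{ass:l} with $2\epsilon L_z=\eta$, a distribution
$\Dd$ and a point $\theta_1$ with $\AR_\Dd(\theta_1)-\AR^*\le r$ such that, for
every exact attack, SGD with step size $\alpha$ satisfies \eqref{eq:var} and
\begin{equation}\label{eq:lower}
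 \varepsilon_T\ge c_0\,\frac Tn\Big[\Gamma+\alpha\sigma^2
 +\alpha\eta^2\ln(1+T)\Big].
\end{equation}
\end{theorem}

\noindent\textbf{Proof sketch.}
At each step the attack raises, by about $\alpha\eta$, a fresh coordinate
indexed by the labels seen so far. An example is penalized for the raised
coordinates whose index omits its label. New examples therefore pay more than
training examples. If this penalty were always active, SGD would lower those
coordinates again. We switch it on near the end of the run with a clock
coordinate that moves at speed $V$. The clock uses initial risk about
$V^2\alpha T$ and permits a gap of about $V\eta\alpha\sqrt T$. Taking
$V\approx\sqrt{r/(\alpha T)}$ gives $\eta\sqrt{\alpha r}$.

\begin{remark}
The bounds \eqref{eq:upper} and \eqref{eq:lower} agree up to absolute constants
if $\sigma\le\eta$, if $\sigma\ge\eta\sqrt T$, or if $\Gamma$ is the larger
term in \eqref{eq:upper}. In all cases they differ only by a logarithmic factor
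on $\alpha\sigma^2$. In particular, for $T=n$ and $\alpha=n^{-1/2}$ the
worst-case gap is $\Theta(\eta\sqrt r\,n^{-1/4})$ as $n\to\infty$.
\end{remark}

\subsection{Poisoned Generalization Gap}
\citet{wang} use data-dependent bounds to discuss a poisoning map $\mathcal P$,
which replaces $\Dd$ by $\mathcal P_\#\Dd$. Their term $L\eta\alpha T$ is the
same for both distributions, whereas our leading term can change. Suppose that
the poison creates a shortcut: a parameter $u$ with $\|u-\theta_1\|\le D$ and
$\AR_{\mathcal P_\#\Dd}(u)\le\zeta$. By Corollary~\ref{cor:steps}(2), the signed
gap on the poisoned distribution is at most
\[
 C\,\frac Tn\Big[\eta\sqrt{\alpha\zeta}+\frac{\eta D}{\sqrt T}
 +\alpha(\sigma_{\mathcal P}^2+\eta^2)\ln(2+T)\Big],
\]
where $\sigma_{\mathcal P}^2$ is the variance bound for $\mathcal P_\#\Dd$. For
$T=n$, $\alpha=n^{-1/2}$, $\zeta=O(n^{-1/2})$ and $D=O(\ln n)$, this is
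$O(n^{-1/2}\ln n)$, well below the worst-case rate $n^{-1/4}$.

\section{Conclusion}
In one pass of convex adversarial training, the main cost of the adversarial
budget is $\eta\sqrt{\alpha r}$ once the run is long enough. It is determined
by the initial excess risk, it does not grow with the number of steps, and it
is attained by exact attacks on smooth losses.

\paragraph{Limitations and future works}
We bound the signed gap in expectation, and we do not treat non-convex losses,
inexact attacks or several passes. The lower bound uses a dimension that is at
least exponential in $T$. We do not know whether the logarithm on
$\alpha\sigma^2$ is needed when $\eta\ll\sigma\ll\eta\sqrt T$.

\appendix
\section{Proofs}\label{app}

We abbreviate $R=\AR_\Dd$ and write
\[
 f_t=\E R(\theta_t),\qquad g_t=\nabla R(\theta_t),\qquad
 \hat g_t=\nabla h(\theta_t,z_t),\qquad \xi_t=\hat g_t-g_t .
\]
The function $R$, with its subgradient $\nabla R$, inherits
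Assumption~\ref{ass:h}. The $\xi_t$ are martingale differences with
$\E\|\xi_t\|^2\le\sigma^2$. Iterates and subgradients are bounded, so all
expectations below exist. The unused samples are independent of the output,
and hence
\begin{equation}\label{eq:gap}
 \varepsilon_T=\frac1n\sum_{i=1}^T\E\big[R(\theta_{T+1})-h(\theta_{T+1},z_i)\big].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

The proof uses five lemmas. The descent inequality and the approximate
co-coercivity in the first one are from \citet{xiao22}.

\begin{lemma}\label{lem:step}
Let $\phi$ be $R$ or some $h(\cdot,z)$. Let $0<\alpha\le1/\beta$ and
$\Delta=\nabla\phi(y)-\nabla\phi(x)$. Then
\begin{align}
 \phi(y)&\le\phi(x)+\ip{\nabla\phi(x)}{y-x}+\tfrac\beta2\|y-x\|^2+\eta\|y-x\|,
 \label{eq:descent}\\
 \|y-x-\alpha\Delta\|^2&\le\|y-x\|^2-\tfrac\alpha2\ip{\Delta}{y-x}
 +3\alpha^2\eta^2.\label{eq:expand}
\end{align}
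Moreover, for $t\le T$,
\begin{equation}\label{eq:energy}
 \alpha_t\E\|\hat g_t\|^2\le4(f_t-f_{t+1})+4\alpha_tG^2 .
\end{equation}
\end{lemma}

\begin{proof}
Integrating the subgradient along the segment from $x$ to $y$ gives
\eqref{eq:descent}.

Let $e=[\|\Delta\|-\eta]_+$. We claim that
$\phi(y)-\phi(x)-\ip{\nabla\phi(x)}{y-x}\ge e^2/(2\beta)$. For $e=0$ this is
convexity. For $e>0$, evaluate $\phi$ at $y-e\Delta/(\beta\|\Delta\|)$, and
bound the value above by \eqref{eq:descent} at $y$ and below by convexity at
$x$. Adding the claim with $x$ and $y$ exchanged gives
$\ip{\Delta}{y-x}\ge e^2/\beta\ge\alpha e^2$. Therefore
\[
 \alpha^2\|\Delta\|^2\le\tfrac32\alpha^2e^2+3\alpha^2\eta^2
 \le\tfrac32\alpha\ip{\Delta}{y-x}+3\alpha^2\eta^2,
\]
and \eqref{eq:expand} follows by expanding the square.

Finally, let $X=\E\|\hat g_t\|^2$, so that $\E\|g_t\|^2\ge X-\sigma^2$. By
\eqref{eq:descent},
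\[
 f_{t+1}\le f_t-\alpha_t(X-\sigma^2)+\tfrac12\alpha_tX+\alpha_t\eta\sqrt X .
\]
Now $\eta\sqrt X\le X/4+\eta^2$ gives \eqref{eq:energy}.
\end{proof}

For a non-empty $B\subseteq[T]$, let $(\theta'_t)$ be the run in which $z_i$ is
replaced by an independent copy $z'_i$ for every $i\in B$. The two runs are
exchangeable. Define
\[
 \delta_B^2=\E\|\theta_{T+1}-\theta'_{T+1}\|^2,\qquad
 J_t=\E\ip{\nabla R(\theta_t)-\nabla R(\theta'_t)}{\theta_t-\theta'_t}\ge0 .
\]

\begin{lemma}\label{lem:couple}
$\displaystyle \delta_B^2+\frac12\sum_{t=1}^T\alpha_tJ_t
\le3\eta^2\sum_{t=\min B}^T\alpha_t^2+2\sigma^2\sum_{t\in B}\alpha_t^2$.
\end{lemma}

\begin{proof}
The runs agree before step $\min B$. At a later step $t\notin B$, apply
\eqref{eq:expand} to $h(\cdot,z_t)$ and average over $z_t$. The mean squared
distance increases by at most $3\alpha_t^2\eta^2-\frac12\alpha_tJ_t$. At a step
$t\in B$, apply \eqref{eq:expand} to $R$. Given the past, the two noise vectors
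are independent and centered, so they add at most $2\alpha_t^2\sigma^2$ more.
Sum over $t$.
\end{proof}

Now fix $s$, and write $\bar\alpha=\bar\alpha_s$ and $\nu=\bar\alpha G^2$. For
$s\le t\le T$ let $w_t=\alpha_t/\bar\alpha\in(0,1]$. For $s\le k\le T+1$ define
\begin{gather*}
 a_k=f_k-f_{T+1},\qquad \ell_k=\sum_{t=k}^Tw_t,\qquad I_k=\sum_{t=k}^Tw_ta_t,\\
 \rho_k=\frac1{\bar\alpha}\E\|\theta_k-\theta_{T+1}\|^2,\qquad
 Y_k=\sum_{t=k}^Tw_t\E\ip{g_t}{\theta_t-\theta_{T+1}},\qquad
 \Xi_k=\sum_{t=k}^T\alpha_t\xi_t .
\end{gather*}
Then $\ell_s=\lambda_s/\bar\alpha\ge1$ and $r_s=[a_s]_+$. Also
$\sum_{t\ge k}\alpha_t^2\le\bar\alpha^2\ell_k$, so
$\E\|\Xi_k\|^2\le\sigma^2\bar\alpha^2\ell_k$.

\begin{lemma}\label{lem:window}
For $s\le k\le T$,
\begin{align}
 0\le\tfrac12\rho_k&\le(\ell_k+2)a_k-I_k+2\nu\ell_k,\label{eq:forward}\\
 I_k\le Y_k&\le(\ell_k+4)a_k-I_k+6\nu\ell_k.\label{eq:backward}
\end{align}
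\end{lemma}

\begin{proof}
Let $N_k=\bar\alpha^{-1}\sum_{t\ge k}\alpha_t^2\E\|\hat g_t\|^2$. By
\eqref{eq:energy},
\begin{equation}\label{eq:N}
 N_k\le\sum_{t\ge k}\alpha_t\E\|\hat g_t\|^2\le4a_k+4\nu\ell_k .
\end{equation}
For every vector $y$, the update rule gives the pathwise identity
\begin{equation}\label{eq:regret}
 2\sum_{t=k}^T\alpha_t\ip{\hat g_t}{\theta_t-y}
 =\|\theta_k-y\|^2-\|\theta_{T+1}-y\|^2+\sum_{t=k}^T\alpha_t^2\|\hat g_t\|^2 .
\end{equation}
First take $y=\theta_k$. The noise has mean zero, and
$\E\ip{g_t}{\theta_t-\theta_k}\ge a_t-a_k$ by convexity. Hence
\begin{equation}\label{eq:rho}
 \rho_k\le2\ell_ka_k-2I_k+N_k,
\end{equation}
which together with \eqref{eq:N} proves \eqref{eq:forward}.

Next take $y=\theta_{T+1}$. Since $\E\ip{\xi_t}{\theta_t}=0$, we obtain
\[
 Y_k=\tfrac12(\rho_k+N_k)+\bar\alpha^{-1}\E\ip{\Xi_k}{\theta_{T+1}}.
\]
Resample the block $B=\{k,\dots,T\}$. The vector $\Xi_k$ is centered given
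$z_1,\dots,z_{k-1}$ and the new samples, so $\E\ip{\Xi_k}{\theta'_{T+1}}=0$.
Lemma~\ref{lem:couple} gives $\delta_B^2\le3G^2\bar\alpha^2\ell_k$. By
Cauchy--Schwarz,
\[
 \E\ip{\Xi_k}{\theta_{T+1}}=\E\ip{\Xi_k}{\theta_{T+1}-\theta'_{T+1}}
 \le\sqrt3\,\sigma G\bar\alpha^2\ell_k\le2\bar\alpha\nu\ell_k .
\]
With \eqref{eq:N} and \eqref{eq:rho}, this is the upper bound in
\eqref{eq:backward}. The lower bound $I_k\le Y_k$ is convexity.
\end{proof}

Up to error terms, \eqref{eq:backward} says that the mean of the learning curve
over a final window is at most the mean of its two end values, as for a convex
curve. The next lemma uses this to find a short window with little progress.

\begin{lemma}\label{lem:curve}
For $s\le k\le T+1$,
\begin{equation}\label{eq:last}
 I_k\ge-2\nu(\ell_k+2)\ln(1+\ell_k),\qquad
 a_k\ge-2\nu\big(1+\ln(1+\ell_k)\big).
\end{equation}
For every $x\in[1,\ell_s]$ there is $k\in\{s,\dots,T\}$ such that
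\begin{equation}\label{eq:good}
 x\le\ell_k\le3x,\qquad
 [a_k]_+\le49\,\frac{xr_s}{\ell_s}+70\nu+6\nu\ln(1+x).
\end{equation}
\end{lemma}

\begin{proof}
The case $k=T+1$ of \eqref{eq:last} is trivial. For $k\le T$,
\eqref{eq:forward} gives $a_k\ge I_k/(\ell_k+2)-2\nu$. Since
$I_{k+1}=I_k-w_ka_k$ and $\ell_{k+1}=\ell_k-w_k$,
\[
 \frac{I_{k+1}}{\ell_{k+1}+2}\le\frac{I_k}{\ell_k+2}+\frac{2\nu w_k}{\ell_{k+1}+2}.
\]
We have $I_{T+1}=0$ and
$\sum_{t\ge k}w_t/(\ell_{t+1}+2)\le\sum_{t\ge k}w_t/(\ell_t+1)\le\ln(1+\ell_k)$.
Summing proves the first part of \eqref{eq:last}. The second part follows from
the lower bound on $a_k$ above.

Put $m_k=\ell_k+4$. By \eqref{eq:backward}, $a_k\ge2I_k/m_k-6\nu$, so
\[
 I_{k+1}\le(1-2w_k/m_k)I_k+6\nu w_k .
\]
Here $0\le1-2w_k/m_k\le(m_{k+1}/m_k)^2$ and $m_k/m_{k+1}\le5/4$. Therefore
\[
 \frac{[I_{k+1}]_+}{m_{k+1}^2}\le\frac{[I_k]_+}{m_k^2}
 +\frac{15\nu}2\Big(\frac1{m_{k+1}}-\frac1{m_k}\Big).
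\]
Also $[I_s]_+\le m_s(r_s+2\nu)$ by \eqref{eq:forward}. Summing from $s$ to
$k-1$ and using $m_k\le m_s$ yields
\begin{equation}\label{eq:Iupper}
 I_k\le m_k^2\,r_s/\ell_s+10\nu m_k .
\end{equation}

If $2x>\ell_s$, then $k=s$ satisfies \eqref{eq:good}. Otherwise let $i$ be the
largest index with $\ell_i\ge2x$, and let $j\ge i$ be the largest index with
$\ell_j\ge x$. Then $\ell_i\le2x+1\le3x$, $m_i\le7x$ and $\ell_{j+1}<x$. By
\eqref{eq:Iupper} and \eqref{eq:last},
\[
 \sum_{t=i}^jw_ta_t=I_i-I_{j+1}\le49x^2r_s/\ell_s+70\nu x+6\nu x\ln(1+x).
\]
The weights on the left sum to $\ell_i-\ell_{j+1}>x$. So some $k$ between $i$
and $j$ satisfies \eqref{eq:good}.
\end{proof}

\begin{lemma}\label{lem:block}
For non-empty $B\subseteq[T]$, let
$\gamma_B=\frac1{|B|}\sum_{i\in B}\E[R(\theta_{T+1})-h(\theta_{T+1},z_i)]$. Then
\begin{equation}\label{eq:block}
 \gamma_B\le\frac{\sigma\delta_B}{\sqrt{|B|}}+\frac12J_{T+1}
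 \qquad\text{and}\qquad
 \gamma_B\le\frac{\sigma\delta_B}{\sqrt{|B|}}+C\,\Psi_s(\delta_B).
\end{equation}
\end{lemma}

\begin{proof}
Write $\delta=\delta_B$ and $\gamma=\gamma_B-\sigma\delta/\sqrt{|B|}$. Let
$R'=\frac1{|B|}\sum_{i\in B}h(\cdot,z'_i)$. By exchangeability,
$\gamma_B=f_{T+1}-\E R'(\theta'_{T+1})$. For $s\le t\le T+1$, convexity gives
\[
 R'(\theta'_{T+1})\ge R'(\theta_t)+\ip{g_t+\zeta_t}{\theta'_{T+1}-\theta_t},
 \qquad \zeta_t=\nabla R'(\theta_t)-g_t .
\]
The new samples are independent of $S$. Thus $\E R'(\theta_t)=f_t$,
$\E[\zeta_t\mid S]=0$ and $\E\|\zeta_t\|^2\le\sigma^2/|B|$. Both $\theta_t$ and
$\theta_{T+1}$ are functions of the ordered sample $S$, so
\[
 \E\ip{\zeta_t}{\theta'_{T+1}-\theta_t}
 =\E\ip{\zeta_t}{\theta'_{T+1}-\theta_{T+1}}\ge-\sigma\delta/\sqrt{|B|}.
\]
It follows that
\begin{equation}\label{eq:anchor}
 \gamma\le-a_t+\E\ip{g_t}{\theta_t-\theta'_{T+1}}\qquad(s\le t\le T+1).
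\end{equation}
For $t=T+1$ the right side is at most $L\delta$, and by exchangeability it
equals $\frac12J_{T+1}$. This proves the first inequality of \eqref{eq:block},
and also
\begin{equation}\label{eq:easy}
 \gamma\le\min\{L\delta,\ \tfrac12(\eta\delta+\beta\delta^2)\}.
\end{equation}

It remains to bound $\gamma$ by the first entry of $\Psi_s(\delta)$. Multiply
\eqref{eq:anchor} by $w_t$ and sum over $k\le t\le T$:
\[
 \ell_k\gamma\le Y_k-I_k
 +\E\Big\langle\sum_{t\ge k}w_tg_t,\ \theta_{T+1}-\theta'_{T+1}\Big\rangle .
\]
The vector $\sum_{t\ge k}w_tg_t=(\theta_k-\theta_{T+1}-\Xi_k)/\bar\alpha$ has
second moment at most $2(\rho_k+\nu\ell_k)/\bar\alpha$. So the last term is at
most $\frac12(\rho_k+\nu\ell_k)+\delta^2/\bar\alpha$. By
Lemma~\ref{lem:window},
\[
 \ell_k\gamma\le(2\ell_k+6)a_k-3I_k+9\nu\ell_k+\delta^2/\bar\alpha .
\]
If $\ell_k\ge1$, then \eqref{eq:last} turns this into
\[
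 \gamma\le8[a_k]_++18\nu\ln(1+\ell_k)+9\nu+\frac{\delta^2}{\bar\alpha\ell_k}.
\]
Let $v=\sqrt{r_s/\lambda_s}$, and choose $k$ as in \eqref{eq:good}. For every
$x\in[1,\ell_s]$ we get
\begin{equation}\label{eq:trade}
 \gamma\le C\Big[\bar\alpha xv^2+\frac{\delta^2}{\bar\alpha x}+\nu\ln(1+x)\Big].
\end{equation}
If $\delta\ge\bar\alpha v$, take
\[
 x=\min\Big\{\frac\delta{\bar\alpha v},\ \ell_s,\
 1+\frac{\delta^2}{\bar\alpha^2G^2}\Big\}\in[1,\ell_s],
\]
omitting the first entry when $v=0$. Then $\bar\alpha xv^2\le\delta v$ and
$\delta^2/(\bar\alpha x)\le\delta v+\delta^2/\lambda_s+\nu$, so
\eqref{eq:trade} gives the required bound. If $\delta<\bar\alpha v$, then
\eqref{eq:easy} and $\beta\le1/\bar\alpha$ give
$\gamma\le\bar\alpha\eta^2+\delta^2/\bar\alpha\le\nu+\delta v$, which also
suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:gap}, $n\varepsilon_T=\sum_B|B|\gamma_B$ for every partition of
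$[T]$ into blocks $B$. We choose a partition that depends only on the step
sizes, $\sigma$ and $\eta$.

Each index with $\sigma\alpha_t>\omega$ forms its own block. For such an index
$\eta<\sigma$, because $\omega\ge\eta\alpha_t$. Lemma~\ref{lem:couple} gives
$\delta_{\{t\}}^2\le5\sigma^2\alpha_t^2$. By \eqref{eq:easy} and
$\beta\alpha_t\le1$, we have $\gamma_{\{t\}}\le C\sigma^2\alpha_t$. These blocks
contribute at most $C\sigma^2\lambda_1$.

List the remaining indices in non-decreasing order of step size. Cut the list
into blocks $B_1,\dots,B_K$, closing a block as soon as
$\sigma^2\sum_{t\in B}\alpha_t^2\ge\omega^2$. The last block may fall short of
this threshold. Every block has $\sigma^2\sum_{t\in B}\alpha_t^2\le2\omega^2$,
so $\delta_B^2\le7\omega^2$. The function $\Psi_s$ is non-decreasing and
$\Psi_s(\sqrt7\omega)\le7\Psi_s(\omega)$. By Lemma~\ref{lem:block}, these blocks
contribute at most
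\[
 \sqrt7\,\sigma\omega\sum_{i=1}^K\sqrt{|B_i|}+CT\,\Psi_s(\omega).
\]
For $i<K$, the largest step in $B_i$ is at least $\omega/(\sigma\sqrt{|B_i|})$,
and hence so is every step in $B_{i+1}$. Therefore
\[
 2\sqrt{|B_{i+1}|}\le\sqrt{|B_i|}+\frac{|B_{i+1}|}{\sqrt{|B_i|}}
 \le\sqrt{|B_i|}+\frac\sigma\omega\sum_{t\in B_{i+1}}\alpha_t .
\]
Summing over $i<K$ and using $|B_1|\le T$ gives
$\sum_i\sqrt{|B_i|}\le2\sqrt T+\sigma\lambda_1/\omega$. The theorem follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:steps}}

\begin{proof}
(1) Take $s=1$. Then $\omega=\eta\alpha\sqrt T$, $\lambda_1=\alpha T$ and
$r_1\le r$. Hence $\omega\sqrt{r_1/\lambda_1}\le\eta\sqrt{\alpha r}$,
$\omega^2/\lambda_1=\alpha\eta^2$ and
$\sigma^2\lambda_1+\sigma\omega\sqrt T\le2\alpha G^2T$. Substitute these into
Theorem~\ref{thm:main}.

(2) Let $\zeta=R(u)-\AR^*$, $D=\|u-\theta_1\|$ and $K=\lceil T/2\rceil$.
Minimizing the right side of \eqref{eq:descent} over $y$, with $x=u$, shows
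that $\|\nabla R(u)\|\le\eta+\sqrt{2\beta\zeta}$. Using \eqref{eq:descent} again
with $y=\theta_1$,
\[
 r\le2\zeta+\beta D^2+2\eta D\le2\zeta+2D^2/\alpha+\alpha\eta^2 .
\]
Apply \eqref{eq:regret} to steps $1,\dots,K$ with $y=u$. By convexity and
\eqref{eq:energy},
\[
 2\alpha\sum_{t=1}^K\big(f_t-R(u)\big)\le D^2+4\alpha r+4\alpha^2G^2K .
\]
So some $s\le K$ has
$r_s\le f_s-\AR^*\le C(\zeta+D^2/(\alpha T)+\alpha G^2)$. Since
$\lambda_s\ge\alpha T/2$, we have
$\omega\sqrt{r_s/\lambda_s}\le\eta\sqrt{2\alpha r_s}$ and
$\omega^2/\lambda_s\le2\alpha\eta^2$. Apply Theorem~\ref{thm:main} with this $s$.

(3) Let $s$ be a power of two in $(n/4,n/2]$. For $2^{j+1}\le s$, apply the
second part of \eqref{eq:last} with starting index $2^j$ and horizon
$2^{j+1}-1$. It gives
\[
 f_{2^{j+1}}-f_{2^j}\le2cG^2\,2^{-j/2}\big(1+\ln(1+2^j)\big).
\]
These bounds are summable in $j$, so $r_s\le r+CcG^2$. In addition,
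$c\sqrt n/2\le\lambda_s\le\lambda_1\le2c\sqrt n$,
$c/\sqrt n\le\bar\alpha_s\le2c/\sqrt n$ and $\omega^2\le c^2\eta^2(1+\ln n)$.
Substitute these into Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

\begin{proof}
Let $J_t$ refer to two independent runs. Lemma~\ref{lem:couple} with $B=[T]$
gives $\sum_{t\le T}J_t\le6\alpha G^2T$. For $1\le t<T$, use the first
inequality of \eqref{eq:block} with horizon $t$ and $B=[t]$. There
$\delta_B^2\le3\alpha^2G^2t$, so
\[
 \varepsilon_t\le\frac tn\Big(\sqrt3\,\alpha G^2+\frac12J_{t+1}\Big).
\]
Since $\varepsilon_0=0$, the average is at most $(\sqrt3+3)\alpha G^2T/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to build one instance for each of the three terms in
\eqref{eq:lower}, and then to select the instance for the largest term. In each
instance the clean input is $0$ and the label is uniform on $[m]$.

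Put $C_0=L^2/\beta$. Define $\psi(x)=C_0+x$ for $x\ge0$, and
$\psi(x)=[x+2C_0]_+^2/(4C_0)$ for $x<0$. This function is non-negative,
non-decreasing, convex, $1$-Lipschitz and $\beta/(2L^2)$-smooth.

\paragraph{The term $\alpha\sigma^2$.}
Use two labels $j=\pm1$, a real parameter and $\theta_1=0$. Let
$l(\theta,(x,j))=\psi(j\sigma\theta+\alpha\sigma^2T)$, which ignores $x$ and
satisfies Assumption~\ref{ass:l}. The risk $R$ is convex and even, so $\theta_1$
minimizes it. On $|\theta|\le\alpha\sigma T$ the loss is affine with slope
$j\sigma$, and the run stays in this interval. Thus \eqref{eq:var} holds and
$\theta_{T+1}=-\alpha\sigma\sum_tj_t$, where $j_t$ is the label of $z_t$. By
\eqref{eq:gap}, $\varepsilon_T=\alpha\sigma^2T/n$.

\medskip
For the other two terms we first design convex functions, and then realize
them as adversarial losses by the following lemma.

\begin{lemma}\label{lem:realize}
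For $j\in[m]$, let $F_j,\Phi_j\ge0$ be convex. Suppose that $F_j$ is
$(L/2)$-Lipschitz and $(\beta/2)$-smooth, and that $\Phi_j$ is
$(\eta/4)$-Lipschitz and differentiable at every point of a finite set
$\Theta$. Then there is a loss satisfying Assumption~\ref{ass:l} with
$2\epsilon L_z=\eta$ such that $h(\cdot,(0,j))\ge C_0$ everywhere and, on
$\Theta$ and for every exact attack,
\[
 h(\cdot,(0,j))=C_0+F_j+\Phi_j,\qquad
 \nabla h(\cdot,(0,j))=\nabla F_j+\nabla\Phi_j .
\]
\end{lemma}

\begin{proof}
Index the input coordinates by $a\in\Theta\cup\{*\}$. Let $A_{j,a}$ be the
affine function tangent to $\Phi_j$ at $a\in\Theta$, and let $A_{j,*}=0$. Set
\[
 \chi_a(x)=\Big[1-\frac2\epsilon\|x-\epsilon e_a\|_\infty\Big]_+,\qquad
 l(\theta,(x,j))=F_j(\theta)+\sum_a\chi_a(x)\,\psi(A_{j,a}(\theta)).
\]
The points $\epsilon e_a$ are at mutual $L_\infty$ distance $\epsilon$, so at
most one $\chi_a(x)$ is positive. Hence $l$ is non-negative, convex,
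$L$-Lipschitz and $\beta$-smooth in $\theta$; here we use $\eta\le2L$. Moreover
\[
 \sum_a|\chi_a(x)-\chi_a(x')|\le\frac2\epsilon\|x-x'\|_\infty .
\]
This is clear if at most one index contributes. If $\chi_a(x)>0$ and
$\chi_{a'}(x')>0$ with $a\ne a'$, it follows from
$\|x-\epsilon e_a\|_\infty+\|x'-\epsilon e_{a'}\|_\infty
\ge\epsilon-\|x-x'\|_\infty$. Each $\psi\circ A_{j,a}$ has gradient norm at most
$\eta/4$, so $L_z=\eta/(2\epsilon)$ is valid for every $p$.

The perturbation ball around $0$ contains every $\epsilon e_a$, and
$\max_aA_{j,a}\ge0$. Thus $h(\cdot,(0,j))=C_0+F_j+\max_aA_{j,a}$, and the
optimal perturbations are the points $\epsilon e_a$ for which $a$ attains this
maximum. At $\theta\in\Theta$ the maximum equals $\Phi_j(\theta)$. Every piece
attaining it is an affine minorant of $\Phi_j$ that touches at $\theta$, so its
slope is $\nabla\Phi_j(\theta)$.
\end{proof}

\paragraph{The construction.}
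Put $b=\eta/8$. We use two sets of parameters.
\begin{itemize}
\item[(I)] For the term $\Gamma$, let
\begin{gather*}
 \mu=4\min\Big\{\alpha\sqrt T,\frac1\beta\Big\},\qquad
 V=\min\Big\{\frac L4,\sqrt{\frac r{6\alpha T}},\frac{2\alpha b\sqrt T}\mu\Big\},\\
 \Lambda=\frac V{32},\qquad \pi_t=\frac\Lambda{\sqrt T}.
\end{gather*}
The third entry in $V$ equals $\frac b2\max\{1,\alpha\beta\sqrt T\}$. So
$V\alpha b\sqrt T$ is at least an absolute constant times $\Gamma$.
\item[(II)] For the logarithmic term, let $\mu=\alpha$, $V=\Lambda=0$ and
$\pi_t=b/(32(T-t+1))$.
\end{itemize}
We first choose $m>T$ large, and then $\delta\in(0,b/T^2]$ small. The symbol
$o(1)$ denotes a quantity that these choices make arbitrarily small.

Let $W$ be the set of $w\in\mathbb Z_{\ge0}^m$ with $|w|=\sum_jw_j\le T$. The
parameter is $\theta=(y,\tau)\in\R^W\times\R$, and $\theta_1=0$. Put
$\tau_*=\alpha VT$. Let $K_j$ be the set of pairs $(q,\kappa\Lambda)$ with
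$\kappa\in[0,1]$ and $q\in\R_{\ge0}^W$ such that
\[
 q_w=0\ \text{ if }w_j>0\text{ or }|w|=T,\qquad
 \sum_{|w|=t-1}q_w\le\kappa\pi_t\ \text{ for }t\in[T].
\]
This is a polytope containing $0$. Define four non-negative convex functions:
\begin{align*}
 M_j(\theta)&=\delta\Big[2\alpha bT|W|+\sum_ww_jy_w\Big]_+,\\
 U(\theta)&=b\max_{w\in W}\Big[\alpha\delta-\frac{\alpha\delta}2\|w\|^2-y_w\Big]_+,\\
 Z(\theta)&=\max_{0\le v\le V}\Big\{v(\tau_*+\mu V-\tau)-\frac\mu2v^2\Big\},\\
 P_j(\theta)&=\max_{(q,v)\in K_j}\Big\{\ip qy+v(\tau-\tau_*)
 -\frac\mu2(\|q\|^2+v^2)\Big\}.
\end{align*}
Here $M_j$ records the labels, $U$ raises a fresh coordinate, $Z$ drives the
clock and $P_j$ is the penalty. We analyze SGD on $M_j+U+Z+P_j$.

The objectives defining $Z$ and $P_j$ are $\mu$-strongly concave. So both
functions are $(1/\mu)$-smooth, and $\nabla P_j$ is the unique maximizer
$(q,v)$. The function $Z$ is $V$-Lipschitz, and its derivative in $\tau$ is $-V$
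for $\tau\le\tau_*$. The function $P_j$ is $\Pi$-Lipschitz, where
$\Pi^2=\Lambda^2+\sum_t\pi_t^2$. Dropping the quadratic term from $P_j$ gives
\[
 P_j^0(\theta)=\Big[\sum_{t=1}^T\pi_t\max_{|w|=t-1,\ w_j=0}[y_w]_+
 +\Lambda(\tau-\tau_*)\Big]_+,
 \qquad P_j^0-\frac\mu2\Pi^2\le P_j\le P_j^0 .
\]
We need two facts about the maximizer. First, $q_w=0$ whenever $y_w\le0$, since
otherwise setting $q_w$ to zero would strictly increase the objective. Second,
$\nabla P_j(\theta)=0$ whenever $P_j^0(\theta)=0$, since $\theta$ then minimizes
$P_j$.

Let $j_t$ be the label of $z_t$, and let $c_t=\sum_{i<t}e_{j_i}\in W$ count the
labels seen before step $t$. These vectors are distinct because $|c_t|=t-1$.

\begin{lemma}\label{lem:path}
For every label sequence and every $t\le T+1$, the iterate
$\theta_t=(y_t,\tau_t)$ satisfies
\[
 y_{t,w}=u_{t,w}-\alpha\delta\ip w{c_t},\qquad
 \alpha V(t-1)-\frac{\alpha b\sqrt T}{32}\le\tau_t\le\alpha V(t-1),
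\]
where $u_{t,w}\in[\frac{31}{32}\alpha b,\alpha b]$ for
$w\in\{c_1,\dots,c_{t-1}\}$ and $u_{t,w}=0$ otherwise. All four functions are
differentiable at $\theta_t$, for every label $j$.
\end{lemma}

\begin{proof}
We use induction on $t$. The displayed description holds at $t=1$. Suppose that
it holds up to time $t$.

Since $\delta T^2\le b$, we have $|y_{t,w}|\le\alpha b$. So $M_j$ is affine near
$\theta_t$, with $y$-gradient $\delta(w_j)_{w\in W}$. The bracket in $U$ equals
\[
 \alpha\delta+\frac{\alpha\delta}2\big(\|c_t\|^2-\|w-c_t\|^2\big)-u_{t,w}.
\]
We have $u_{t,w}\ge0$ and $u_{t,c_t}=0$. So the bracket has a unique maximum at
$w=c_t$, where it is positive. Hence $U$ is affine near $\theta_t$, with
$y$-gradient $-be_{c_t}$. This proves differentiability.

Now let $t\le T$. Only $c_1,\dots,c_{t-1}$ can index positive coordinates of
$y_t$. Thus $\nabla P_j(\theta_t)=(q,v)$ has $q$ supported on these indices,
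with $0\le q_{c_i}\le\pi_i$ and $0\le v\le\Lambda$. The four functions
therefore act in step $t$ as follows. The function $M_{j_t}$ changes
$-\alpha\delta\ip w{c_t}$ into $-\alpha\delta\ip w{c_{t+1}}$. The function $U$
sets $u_{t+1,c_t}=\alpha b$, and $Z$ adds $\alpha V$ to $\tau$. The penalty
subtracts between $0$ and $\alpha\pi_i$ from $u_{t,c_i}$ for each $i<t$, and
between $0$ and $\alpha\Lambda$ from $\tau$.

It remains to bound the total subtracted so far. In case (II) the clock is
unaffected, and coordinate $c_i$ loses at most
$\alpha\pi_i(T-i)\le\alpha b/32$. In case (I), the induction hypothesis gives
\[
 P_j^0(\theta_k)\le\Lambda\big[\alpha b\sqrt T-\alpha V(T-k+1)\big]_+
 \qquad(k\le t).
\]
So the penalty has a non-zero gradient in at most $b\sqrt T/V$ of these steps.
Each coordinate loses at most
$(\alpha\Lambda/\sqrt T)(b\sqrt T/V)=\alpha b/32$, and the clock loses at most
$\alpha\Lambda b\sqrt T/V=\alpha b\sqrt T/32$. This gives the description at
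time $t+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We check the hypotheses of the theorem for instances (I) and (II), and then
estimate their gaps.

\emph{The loss.}
Let $\Theta$ be the finite set of all iterates $\theta_1,\dots,\theta_{T+1}$ over
all label sequences. Take $\delta$ small enough that each $M_j$ is
$(b/4)$-Lipschitz. In case (I), $Z+P_j$ is $\frac{17}{16}V$-Lipschitz. If also
$\alpha\beta\sqrt T\ge1$, then $\mu=4/\beta$, and we put $F_j=Z+P_j$ and
$\Phi_j=M_j+U$. This $F_j$ is $(\beta/2)$-smooth and $(L/2)$-Lipschitz.

Otherwise we put $F_j=0$ and $\Phi_j=M_j+U+Z+P_j$. Here either we are in case
(I) with $V\le b/2$, or in case (II) with $V=0$ and $\Pi\le b/16$. In every
case $\Phi_j$ has Lipschitz constant at most $2b=\eta/4$.
Lemma~\ref{lem:realize} now gives an adversarial loss with the same
trajectories and gradients. Its values on $\Theta$ are shifted by $C_0$, which
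does not affect the gap.

\emph{The initial risk.}
We have $\AR^*\ge C_0$ and $P_j(0)=0$. Hence
\[
 R(\theta_1)-\AR^*\le Z(0)+o(1)=V^2(\alpha T+\mu/2)+o(1)
 \le3\alpha TV^2+o(1)\le r/2+o(1)\le r .
\]

\emph{The variance.}
The functions $U$ and $Z$ do not depend on the label, and
$\|\nabla M_j\|=o(1)$. The maximizer in $P_j(\theta_t)$ is supported on
$c_1,\dots,c_{t-1}$. The part of $K_j$ with this support is the same for all
$j\notin\{j_1,\dots,j_{t-1}\}$. So $\nabla P_j(\theta_t)$ takes one common value
for all but at most $T$ labels, and its norm is always at most $\Pi$. The left
side of \eqref{eq:var} is therefore $o(1)$, and we can make it at most
$\sigma^2$.

\emph{The gap.}
The functions $U$ and $Z$ cancel in \eqref{eq:gap}, and $M_j=o(1)$ on $\Theta$.
A fresh label $j$ lies outside $\{j_1,\dots,j_T\}$ with probability at least
$1-T/m$. Then every $c_t$ has $j$-th entry zero, and Lemma~\ref{lem:path} gives
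\[
 P_j(\theta_{T+1})\ge\frac{31}{32}\alpha b\sum_{t=1}^T\pi_t
 -\frac{\Lambda\alpha b\sqrt T}{32}-\frac\mu2\Pi^2-o(1).
\]
For the other labels $P_j\ge0$. For the training label $j_i$, every $c_t$ with
$t>i$ has a positive $j_i$-th entry. Since $\tau_{T+1}\le\tau_*$, this gives
$P_{j_i}(\theta_{T+1})\le\alpha b\sum_{t\le i}\pi_t$. Averaging over $i\in[T]$,
\[
 \frac nT\,\varepsilon_T\ge\alpha b\sum_{t=1}^T\pi_t
 \Big(\frac{31}{32}-\frac{T-t+1}T\Big)
 -\frac{\Lambda\alpha b\sqrt T}{32}-\frac\mu2\Pi^2-o(1).
\]

In case (I), $\frac{T+1}{2T}\le\frac34$ and
$\frac\mu2\Pi^2=\mu\Lambda^2\le\Lambda\alpha b\sqrt T/16$. The right side is at
least
\[
 \Big(\frac7{32}-\frac1{32}-\frac2{32}\Big)\Lambda\alpha b\sqrt T-o(1)
 =\frac{V\alpha b\sqrt T}{256}-o(1),
\]
which is at least an absolute constant times $\Gamma$.

In case (II), let $H_T=\sum_{i\le T}1/i\ge\max\{3/2,\ln(1+T)\}$. Since
$\Pi^2\le2b^2/32^2$, the right side is at least
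\[
 \frac{\alpha b^2}{32}\Big(\frac{31}{32}H_T-\frac{33}{32}\Big)-o(1)
 \ge\frac{\alpha b^2H_T}{128}-o(1),
\]
which is at least an absolute constant times $\alpha\eta^2\ln(1+T)$. Together
with the instance for $\alpha\sigma^2$, this proves \eqref{eq:lower}.
\end{proof}

\end{document}
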